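# A short proof of the semilocal and local convergence of a fifth order iteration under the Hölder condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Singh, Gupta, Martínez and Hueso gave a semilocal convergence theorem for a fifth order iteration in Banach spaces, assuming a Hölder continuous Fréchet derivative and a Kantorovich-type condition at the starting point. We prove this theorem, with the same condition and the same existence and uniqueness balls, by one short induction. The proof rests on an exact identity between consecutive Newton points, which removes the need for an auxiliary recursive sequence and its system of recurrence relations. The same formulas give local convergence near a solution with invertible derivative, with a larger radius in closed form. We also correct an exponent in the local uniqueness statement.

**Keywords:** Nonlinear equations; Semilocal convergence; Local convergence; Banach space; Hölder condition.

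**Mathematics Subject Classification:** 65H10, 65J15.

## 1. Introduction

Throughout, $S$ and $T$ are Banach spaces, $D\subseteq S$ is open and convex, and $G:D\to T$ is Fréchet differentiable. To approximate a solution of

$$G(x)=0, \tag{1.1}$$

Arroyo, Cordero and Torregrosa [1] proposed the iteration

$$
\begin{aligned}
y_n&=x_n-\Gamma_nG(x_n),\\
z_n&=y_n-5\Gamma_nG(y_n),\\
x_{n+1}&=z_n-\tfrac15\Gamma_n[-16G(y_n)+G(z_n)],\qquad n\ge0,
\end{aligned}\tag{1.2}
$$

where $\Gamma_n=G'(x_n)^{-1}$. It has order five for smooth $G$. We call $y_n$ the Newton point of $x_n$.

For Lipschitz continuous $G'$, semilocal convergence of (1.2) was studied in [2] and local convergence in [3]. Singh, Gupta, Martínez and Hueso [4] treated both questions for Hölder continuous $G'$. Their main result is the semilocal theorem [4, Theorem 2.1]. Its proof introduces a recursive real sequence, shows that it decreases, establishes five recurrence relations, and then deduces that the iterates stay in the domain and form a Cauchy sequence. Later analyses of fifth order iterations, under an $\omega$-condition [5] or on restricted domains [6], also use recurrence relations.

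Our proof follows the Newton points. Written in terms of the Taylor remainder at $x_n$, the last two lines of (1.2) are small perturbations of $y_n$, and $y_{n+1}-y_n$ is given by an exact formula. A single linear inequality then bounds both the next Newton step and the displacement of the Newton point. All constants are fixed at the start, and convergence follows from a geometric series. This also avoids relation (V) of [4], which is used there to obtain the existence radius but can fail for Hölder exponents below one (Example 2.2).

Several ingredients are not new. Propagating bounds on $\Gamma_n$ and on the Newton step goes back to Kantorovich [7]. Ferreira and Svaiter [8] built a simplified proof of his theorem on the linearization error and invariant sets. The weights $4/5$ and $1/5$ below already appear in estimate (2.5) of [4], and the uniqueness argument is the standard one, also used there. We use no result of these papers. Besides calculus, we need only the Banach lemma: if $\|A\|\le\ell<1$, then $I+A$ is invertible and $\|(I+A)^{-1}\|\le1/(1-\ell)$.

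Section 2 proves the semilocal theorem and Section 3 the local one. Each ends with examples. Section 4 concludes.

## 2. Semilocal convergence

We write $B(x,\rho)$ and $\overline B(x,\rho)$ for open and closed balls. Let $x_0\in D$ be such that $\Gamma_0$ exists. Let $\beta,\eta,K>0$ and $q\in(0,1]$ satisfy

1. $\|\Gamma_0\|\le\beta$,
2. $\|\Gamma_0G(x_0)\|\le\eta$,
3. $\|G'(x)-G'(y)\|\le K\|x-y\|^q$ for $x,y\in D$.

### 2.1. Properties of the constants

Put $c=K\beta\eta^q$, $a=c/(1+q)$ and

$$
\begin{gathered}
t=a+a^2+5^{q-1}a^{1+q}+5^qa^{2+q},\qquad s=a+(1+c)t+at^{1+q},\\
\ell=c(1+t)^q,\qquad r=\frac1{1-\ell},\qquad \lambda=rs .
\end{gathered}
$$

The numbers $c,t,s,r$ are denoted $c_0,t(c_0),s(c_0),r(c_0)$ in [4]. The hypothesis there is $c<\tau_1$. Here $\tau_0$ is the first positive zero of $\ell-1$, and $\tau_1$ is the zero of $s^q-(1-\ell)^{1+q}$ in $(0,\tau_0)$, both expressions being regarded as functions of $c$. Both equal $-1$ at $c=0$, so $c<\tau_1$ implies

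$$\ell<1,\qquad r\lambda^q<1. \tag{2.1}$$

We use the hypothesis only in this form.

**Lemma 2.1.** *If (2.1) holds, then*

$$
\text{(i) }\ t\le\lambda<1-\ell,\qquad
\text{(ii) }\ \tfrac a5\big[4+(1+5a)^{1+q}\big]\le t,\qquad
\text{(iii) }\ t+a(1+t)^{1+q}\le s.
$$

*Proof.* Clearly $t\le s\le\lambda$. Also $\lambda^q<1-\ell<1$, so $\lambda\le\lambda^q<1-\ell$. The other two statements follow from $(1+m)^q\le1+m^q$ for $m\ge0$:

$$\tfrac a5\big[4+(1+5a)^{1+q}\big]\le\tfrac a5\big[4+(1+5a)(1+(5a)^q)\big]=t,$$

$$a(1+t)^{1+q}=a+c\int_0^t(1+m)^q\,dm\le a+ct+at^{1+q}=s-t.\qquad\square$$

### 2.2. Remainder identities

Whenever $x_n\in D$ and $\Gamma_n$ exists, define

$$E_n(u)=\Gamma_n\big[G(u)-G(x_n)-G'(x_n)(u-x_n)\big],\qquad u\in D.$$

Then $E_n(x_n)=0$ and $E_n'(u)=\Gamma_n[G'(u)-G'(x_n)]$. By the definition of $y_n$,

$$\Gamma_nG(u)=u-y_n+E_n(u),\qquad \Gamma_nG'(u)=I+E_n'(u). \tag{2.2}$$

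**Lemma 2.2.** *Each of the following holds as soon as its left side is defined:*

$$z_n-y_n=-5E_n(y_n), \tag{2.3}$$

$$x_{n+1}-y_n=-\tfrac45E_n(y_n)-\tfrac15E_n(z_n), \tag{2.4}$$

$$y_{n+1}-y_n=-E_n(x_{n+1})-E_n'(x_{n+1})(y_{n+1}-x_{n+1}). \tag{2.5}$$

*Proof.* By (2.2), $\Gamma_nG(y_n)=E_n(y_n)$, which gives (2.3). Hence $\Gamma_nG(z_n)=-5E_n(y_n)+E_n(z_n)$, and the last line of (1.2) becomes (2.4). For (2.5), apply $\Gamma_n$ to $G(x_{n+1})+G'(x_{n+1})(y_{n+1}-x_{n+1})=0$ and use (2.2). $\square$

### 2.3. Convergence theorem

**Theorem 2.1.** *Assume conditions 1–3 and $c<\tau_1$, or just (2.1). Suppose that $B=B(x_0,R\eta)\subseteq D$, where*

$$R=5a+\frac{(1+t)^q}{1-\lambda}.$$

*Then (1.2) is well defined, all $x_n,y_n,z_n$ lie in $B$, and $x_n$ converges to a solution $x^*\in B$ of (1.1), with*

$$\|x^*-x_n\|\le\frac{\lambda^n\eta}{1-\lambda}. \tag{2.6}$$

*No other solution lies in $U=\{x\in D:\|x-x_0\|^q<(1/a-R^q)\eta^q\}$.*

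*Proof.* Put $\eta_n=\lambda^n\eta$. We show by induction that $x_n\in B$, that $\Gamma_n$ exists, and that

$$\|\Gamma_n\|\le r^n\beta,\qquad \|y_n-x_n\|\le\eta_n,\qquad \|y_n-x_0\|\le\eta_0+\dots+\eta_n. \tag{2.7}$$

For $n=0$ these are conditions 1 and 2. Assume them for $n$. Then $K\|\Gamma_n\|\eta_n^q\le c(r\lambda^q)^n\le c$. Condition 3 and integration from $x_n$ to $u$ therefore give

$$\|E_n'(u)\|\le cm^q,\qquad \|E_n(u)\|\le am^{1+q}\eta_n\qquad\text{if }u\in D,\ \|u-x_n\|\le m\eta_n. \tag{2.8}$$

Since $\|y_n-x_0\|<\eta/(1-\lambda)$, we have $y_n\in B$. By (2.3) and (2.8), $\|z_n-y_n\|\le5a\eta_n$, so $z_n\in B$ as well. By (2.4), (2.8) and Lemma 2.1(ii),

$$\|x_{n+1}-y_n\|\le\tfrac a5\big[4+(1+5a)^{1+q}\big]\eta_n\le t\eta_n.$$

As $t\eta_n\le\eta_{n+1}$, it follows that $x_{n+1}\in B$. Moreover (2.8) applies to $x_{n+1}$ with $m=1+t$, so $\|E_n'(x_{n+1})\|\le\ell$. By (2.2) and the Banach lemma, $\Gamma_{n+1}$ exists and $\|\Gamma_{n+1}\|\le r\|\Gamma_n\|$.

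Now set

$$\delta=\|x_{n+1}-y_n\|+\|y_{n+1}-y_n\|.$$

This number bounds both $\|y_{n+1}-x_{n+1}\|$ and $\|y_{n+1}-y_n\|$. By (2.5), (2.8) and Lemma 2.1(iii),

$$\delta\le t\eta_n+a(1+t)^{1+q}\eta_n+\ell\delta\le s\eta_n+\ell\delta.$$

Hence $\delta\le rs\,\eta_n=\eta_{n+1}$, which completes the induction.

We have shown that $\|y_{n+1}-y_n\|\le\eta_{n+1}$ and $\|y_n-x_n\|\le\eta_n$. Thus $y_n$ and $x_n$ have a common limit $x^*$, and $\|x^*-x_n\|\le\sum_{k\ge n}\eta_k$. This is (2.6), and the case $n=0$ gives $x^*\in B$. Letting $n\to\infty$ in $G(x_n)=G'(x_n)(x_n-y_n)$ gives $G(x^*)=0$.

Finally, let $z^*\in U$ be a solution. By (2.2), $z^*-x^*=E_0(x^*)-E_0(z^*)$. Hence $\|z^*-x^*\|\le\kappa\|z^*-x^*\|$, where

$$
\begin{aligned}
\kappa&=\int_0^1\big\|E_0'\big((1-\theta)x^*+\theta z^*\big)\big\|\,d\theta\\
&\le K\beta\int_0^1\big[(1-\theta)^q\|x^*-x_0\|^q+\theta^q\|z^*-x_0\|^q\big]\,d\theta
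<a\big[R^q+(1/a-R^q)\big]=1.
\end{aligned}
$$

Therefore $z^*=x^*$. $\square$

Convexity of $D$ was needed only in the last paragraph, for an integration that [4] also performs.

In [4] the set $U$ is written as $B(x_0,\hat r)\cap D$ with $\hat r=(1/a-R^q)^{1/q}\eta$. That paper does not check that this radius is positive or that the ball contains $x^*$. Its statement implicitly asserts both facts, so we add a verification.

**Proposition 2.1.** *Under the hypotheses of Theorem 2.1, $x^*\in U$. In particular $1/a>R^q$.*

*Proof.* By (2.1), $s<(1-\ell)^{1+1/q}\le(1-c)^2$. Since $a\ge c/2$ and $t\ge a+a^2$, we also have $s\ge c+\frac34c^2$. Thus $3c-\frac14c^2<1$. As $c<1$, this gives $c<\frac4{11}$, and so

$$2c+\tfrac52c^2\le3c-\tfrac14c^2<1. \tag{2.9}$$

Put $d=\|x^*-x_0\|/\eta$. From $1-\lambda>\ell$ we get $d<1/c$ and $R<5a+1/c$. The function $f(m)=1+am^{1+q}-m$ decreases on $[0,1/c]$. We have $f(d)\ge0$ because $x^*=y_0-E_0(x^*)$, whereas $f(2)\le2c-1<0$. Hence $d<2$. Using $m^q\le1-q+qm$, then $aq\le c/2$ and (2.9), we obtain

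$$a(R^q+d^q)<a(2+qR)<\frac{2c+5aqc+q}{1+q}<1.\qquad\square$$

This establishes all of [4, Theorem 2.1]. The error bound (2.6) is smaller, by the factor $(1+t)^q$, than the one that follows from the Cauchy estimate in [4].

### 2.4. Numerical examples

**Example 2.1.** Consider the Hammerstein operator of [4, Example 2.1] with $q=\frac12$:

$$G(x)(\sigma)=x(\sigma)-1-\frac13\int_0^1\big(\min\{\sigma,u\}-\sigma u\big)\,x(u)^{3/2}\,du .$$

Let $D$ be the set of strictly positive functions in $C[0,1]$, and let $x_0=1$. We may take $K=1/16$, $\beta=16/15$ and $\eta=2/45$. Then $\ell\approx0.0141$, $\lambda\approx0.0197$ and $r\lambda^q\approx0.142$, so (2.1) holds. Also $R\eta<0.048$, so $B\subseteq D$. The iteration converges to a solution with $\|x^*-1\|<0.0454$, and this is the only positive solution in $B(1,496)$.

**Example 2.2.** Relation (V) of [4] asserts that $\|x_1-x_0\|\le(1+t)^q\|y_0-x_0\|$, although the estimate derived there has the factor $1+t$. Let $q<1$, $D=\mathbb R$, $x_0=0$ and

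$$G(x)=x-1-a\max\{x,0\}^{1+q}.$$

Then $\beta=\eta=1$, $K=c$ and $y_0=1$, and (2.4) gives $x_1>1+a$. Since $t/a\to1$ as $c\to0$, for small $c$ we have

$$(1+t)^q\le1+qt<1+a<x_1 .$$

Thus (V) fails. Theorem 2.1 shows that the radius $R$ obtained from it is nevertheless valid.

## 3. Local convergence analysis

In this section conditions 1–3 are replaced by the following. Let $x^*\in D$ solve (1.1), with $G'(x^*)$ invertible. Suppose that for some $K_0,K_1>0$, some $q\in(0,1]$ and all $x,y\in D$,

$$\|G'(x^*)^{-1}(G'(x)-G'(x^*))\|\le K_0\|x-x^*\|^q, \tag{3.1}$$

$$\|G'(x^*)^{-1}(G'(x)-G'(y))\|\le K_1\|x-y\|^q. \tag{3.2}$$

Define

$$\gamma_1(\theta)=\frac{K_1\theta^q}{(1+q)(1-K_0\theta^q)},\qquad \rho^*=\left(\frac{1+q}{8K_1+(1+q)K_0}\right)^{1/q}.$$

The function $\gamma_1$ increases on $[0,K_0^{-1/q})$, and $\gamma_1(\rho^*)=\frac18$.

**Theorem 3.1.** *Assume (3.1) and (3.2). Let $0<\rho\le\rho^*$ and $x_0\in B(x^*,\rho)\subseteq D$. Then (1.2) is well defined, stays in $B(x^*,\rho)$ and converges to $x^*$. With $e_n=\|x_n-x^*\|$ and $g_n=\gamma_1(e_n)$,*

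$$\|y_n-x^*\|\le g_ne_n,\qquad \|z_n-x^*\|\le6g_ne_n,\qquad e_{n+1}\le6g_n^2e_n. \tag{3.3}$$

*No other solution $z^*\in D$ satisfies $K_0\|z^*-x^*\|^q<1+q$.*

*Proof.* Suppose $e_n<\rho$, so that $g_n<\frac18$. By (3.1) and the Banach lemma, $\Gamma_n$ exists and $\|\Gamma_nG'(x^*)\|\le1/(1-K_0e_n^q)$. By (3.2),

$$\|E_n'(u)\|\le\frac{K_1\|u-x_n\|^q}{1-K_0e_n^q}.$$

Integration from $x_n$ to $x^*$ gives $\|E_n(x^*)\|\le g_ne_n$. For $u\in\overline B(x^*,e_n)$, integration from $x^*$ to $u$ gives

$$\|E_n(x^*)-E_n(u)\|\le(1+q)g_n\|u-x^*\|\int_0^1(1+\theta)^q\,d\theta\le3g_n\|u-x^*\|.$$

By (2.2)–(2.4),

$$
\begin{aligned}
y_n-x^*&=E_n(x^*),\\
z_n-x^*&=-4E_n(x^*)+5\,[E_n(x^*)-E_n(y_n)],\\
x_{n+1}-x^*&=\tfrac45[E_n(x^*)-E_n(y_n)]+\tfrac15[E_n(x^*)-E_n(z_n)].
\end{aligned}
$$

Taken in order, these vectors have norms at most

$$g_ne_n,\qquad (4+15g_n)g_ne_n\le6g_ne_n,\qquad 3g_n\left(\tfrac45+\tfrac65\right)g_ne_n=6g_n^2e_n.$$

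Each bound places its point in $\overline B(x^*,e_n)$ before that point is used in the next line. Induction now gives (3.3) for all $n$, and $e_{n+1}\le\frac3{32}e_n$ gives convergence.

If $z^*\in D$ is a solution, then (3.1) yields

$$\|z^*-x^*\|=\big\|G'(x^*)^{-1}[G(z^*)-G(x^*)-G'(x^*)(z^*-x^*)]\big\|\le\frac{K_0}{1+q}\|z^*-x^*\|^{1+q}.$$

This proves the last assertion. $\square$

In [4, Theorem 3.1], the three factors multiplying $e_n$ in (3.3) are the values at $e_n$ of $\gamma_1$,

$$\gamma_2=\gamma_1+5h_1\gamma_1\quad\text{and}\quad\gamma_3=\gamma_2+\tfrac15(16h_1\gamma_1+h_2\gamma_2),\qquad\text{where } h_i=\frac{1+K_0\gamma_i^q\theta^q}{1-K_0\theta^q}\ge1.$$

The radius $\rho$ there is the first positive root of $\gamma_3=1$, and the inclusion $B(x^*,\rho)\subseteq D$ is tacitly assumed. Since $\gamma_2\ge6\gamma_1$ and $\gamma_3\ge10\gamma_1$, this radius satisfies $\gamma_1(\rho)\le\frac1{10}$, so $\rho<\rho^*$. Hence Theorem 3.1 contains the local convergence assertion and all three local estimates of [4].

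The uniqueness clause in [4] is stated for balls $\overline B(x^*,R)\subseteq D$ with $\rho\le R<(1+q)/K_0$. The upper restriction should read $R^q<(1+q)/K_0$, as Example 3.2 shows.

### 3.1. Numerical examples

**Example 3.1.** Take $G(x)=\frac23x^{3/2}-x$ on $D=(1,3)$, with $x^*=\frac94$, $q=\frac12$ and $K_0=K_1=2$. Theorem 3.1 gives convergence from every point within $\rho^*=(3/38)^2\approx0.00623$ of $x^*$.

**Example 3.2.** Take $G(x)=x-2|x|^{3/2}$ on $\mathbb R$, with $x^*=0$, $q=\frac12$, $K_0=3$ and $K_1=3\sqrt2$. Here $\rho<\frac19$ and $(1+q)/K_0=\frac12$, so the condition as stated in [4] admits $R=\frac13$. However, $z^*=\frac14$ is a second solution. It satisfies $K_0|z^*|^q=1+q$, so the strict inequality in the uniqueness assertion of Theorem 3.1 cannot be relaxed.

## 4. Conclusions

Identity (2.5) reduces the semilocal theorem of [4], with its original hypotheses and radii, to the inequality $\delta\le s\eta_n+\ell\delta$ and a geometric series. Under the local Hölder conditions (3.1) and (3.2), the same remainder gives the local estimates of [4] in sharper form and with a larger, explicit radius. Local uniqueness holds once the missing exponent $q$ is restored.
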